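\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{algorithmic}
\usepackage{algorithm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corr}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\Var}{\operatorname{Var}}

\title{Universal IIR Filtering With Polylogarithmic Adaptive Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study causal estimation of an arbitrary real-valued signal observed in bounded zero-mean noise of known variance. Existing efficient universal filters compete with linear filters of finite length, and their regret grows with that length. We compete with recursive (IIR) filters, such as steady-state Kalman filters, whose memory is unbounded. We give a deterministic algorithm which:
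\begin{enumerate}
\item
Has expected regret $O(k^2\log^4T)$, on every time interval, against every linear time-invariant filter with $k$ states and a bounded impulse response. No stability margin is needed, the poles may be complex or clustered, and the amplitude of the signal enters only through the logarithm.
\item
Runs in time polynomial in $T$ and handles all $k$ at once, although the benchmark class is not convex. Enumerating the poles takes time exponential in $k$.
\end{enumerate}
The main step is a polynomial-time predictor with the same regret against linear dynamical systems with $k$ states, when both inputs and labels are adversarial.
\end{abstract}

\section{Introduction}
A filter receives a noisy signal one sample at a time and must estimate each clean sample on arrival. It is {\it universal} for a class of filters if, on every signal, its mean square error is nearly that of the best member of the class. Moon and Weissman \cite{MW} constructed a universal filter for linear filters with $d$ coefficients. Garber and Hazan \cite{GH} made the guarantee hold on every time interval, with regret $O(d^4\log T)$.

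The filters prescribed by classical estimation theory lie outside this class. When a linear system with $k$ states is observed in white noise, the optimal steady-state filter is recursive \cite{Wiener,Kalman}. It has $O(k)$ parameters, but its memory can be arbitrarily long, and long memory is what lets it remove most of the noise from a drift or a tone.

Truncating such a filter is expensive. Take the constant signal $x_t=\sigma$ in noise of variance $\sigma^2$. On the second half of the horizon, exponential smoothing at rate $(\ln T)/T$ has total error $O(\sigma^2\log T)$, while every filter with $d$ coefficients has total error $\Omega(\sigma^2T/d)$. A regret bound that is at least linear in $d$ therefore yields nothing better than $\sqrt T$, even against one pole. Learning the poles directly is a non-convex problem, and a grid over them has $T^{\Omega(k)}$ points.

We show that one can pay for the number of states and not for the length of the memory, in polynomial time. Our filter works in the noise model of \cite{MW,GH} and has adaptive regret $O(k^2\log^4T)$ against filters with $k$ states. It never estimates the poles. It keeps its errors nearly uncorrelated with narrow-band versions of the observations and of its own past outputs, and we prove that this is enough.

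\subsection{Related Work}
The closest results are those of \cite{MW,GH}. We use the unbiased loss estimate of \cite{MW}, and the observation of \cite{GH} that the noise supplies, in expectation, curvature that the estimated losses lack. Filtering was reduced to prediction for finite alphabets in \cite{WOWSM}.

Recursive benchmarks have mostly been studied for prediction. One approach truncates the impulse response \cite{AHMS,Ghai,TP}, and its bounds deteriorate as the poles of the benchmark approach the unit circle. Spectral filtering avoids this for real poles, with regret $\tilde O(\sqrt T)$ on adversarial data \cite{HSZ} and polylogarithmic regret on stochastic data \cite{RJR}. For complex poles, \cite{HLSZZ} regresses on past labels, which gives a bound that includes a multiple of the total disturbance. More recent work obtains small error on sequences produced by a linear system, under conditions on its spectrum \cite{MH,RAH}, and logarithmic regret given hints that cancel the marginal modes \cite{PZ}. We know of no earlier polynomial-time algorithm, for prediction or filtering, with regret $\mathrm{poly}(k,\log T)$ on arbitrary sequences against arbitrary stable poles.

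Several of our tools are borrowed. The prediction rule is a form of defensive forecasting \cite{VTS}. Regressing on one's own outputs is the idea of output-error identification \cite{Landau}, whose classical analysis needs a positive-real condition on the unknown denominator. Cancelling poles with a polynomial appears in \cite{HLSZZ}, and filters that reproduce the solutions of an unknown recurrence appear in \cite{JN}. We also use an extremal polynomial from \cite{Halasz,LSV}, an elementary form of the time-bandwidth dimension count \cite{LP}, and the fixed-share update \cite{HW}. The main new ingredient is Lemma \ref{KeyLemma}, which reduces regret against the whole non-convex class to polynomially many low-dimensional linear tests.

\section{Preliminaries}

\subsection{Recursive filters}
We identify a filter with the power series $W(z)=\sum_{j\ge0}w_jz^j$. Its output on a sequence $u$ is $(Wu)_t=\sum_{j\ge0}w_ju_{t-j}$, where all sequences vanish for $t\le0$. Throughout, $T\ge2$, $R\ge1$ and $1\le k\le d\le T$. The benchmark class is
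\[
\F(k,d,R)=\Big\{W=P/Q:\ \deg Q\le k,\ \deg P\le d,\ Q(0)=1,\ \sup_j|w_j|\le R\Big\},
\]
where $P,Q$ are real polynomials. The choice $Q=1$ gives the finite filters of \cite{MW,GH}. A linear system with $k$ states,
\begin{equation}\label{LDS}
\xi_1=0,\qquad \xi_{t+1}=A\xi_t+\beta u_t,\qquad f_t=\gamma^{\top}\xi_t+w_0u_t,
\end{equation}
has $Q=\det(I-zA)$. It belongs to $\F(k,k,R)$ whenever $|w_0|$ and all $|\gamma^{\top}A^j\beta|$ are at most $R$.

We write $\clip_c$ for the projection onto $[-c,c]$. All constants in $O(\cdot)$ are absolute. Running times count real arithmetic operations and evaluations of elementary functions and of the Gaussian distribution function.

\subsection{Problem Setting}
On round $t$ the estimator sees $y_t=x_t+n_t$ and outputs $\hat x_t$. It never sees $x_t$. The signal satisfies $|x_t|\le B_X$ and is otherwise arbitrary, and it may depend on earlier noise. Let $\E_t$ denote expectation given $x_t$ and all earlier rounds. We assume
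\[
|n_t|\le B_N,\qquad \E_tn_t=0,\qquad \E_tn_t^2=\sigma^2 .
\]
The estimator knows $T,R,B_X,B_N,\sigma$ and nothing else about the law of the noise. It need not be linear. Its regret against $W$ on an interval $I=[r,s]\subseteq[T]$ is
\[
\mathrm{Reg}_I(W)=\E\sum_{t\in I}(x_t-\hat x_t)^2-\E\sum_{t\in I}\big(x_t-(Wy)_t\big)^2 .
\]
The adaptive regret is the supremum over $I$ and over $W$ in the class.

We first solve a prediction problem with no stochastic assumptions. On round $t$ the learner sees an input $u_t$, predicts $\hat v_t$, and then sees a label $v_t$. Here $|u_t|,|v_t|\le B$ for a known $B\ge1$. Define
\begin{equation}\label{Resid}
e_t=\clip_1(v_t-\hat v_t),\qquad \tilde v_t=v_t-e_t .
\end{equation}
The learner pays $e_t^2$ and the benchmark pays $(v_t-(Wu)_t)^2$. The {\it corrected prediction} $\tilde v_t$ lies between $\hat v_t$ and $v_t$, and equals $\hat v_t$ unless the error exceeds $1$. The clipped loss suffices for filtering because $y_t$ is always within $B_N$ of $x_t$.

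\subsection{Using Strong Convexity}
Let $\Delta_t=(Wu)_t-\tilde v_t$. The regret of the predictor on $I$ is exactly
\begin{equation}\label{Offset}
\sum_{t\in I}\big(e_t^2-(e_t-\Delta_t)^2\big)=2\sum_{t\in I}e_t\Delta_t-\sum_{t\in I}\Delta_t^2 .
\end{equation}
So $e$ may be correlated with $\Delta$ by an amount proportional to the energy of $\Delta$. A learner can efficiently guarantee a bound of this kind for all sequences in polynomially many low-dimensional spaces, provided it can evaluate those sequences causally. The possible sequences $\Delta$ are too varied for this to apply directly.

We therefore split $\Delta$ using causal filters $\chi$ that sum to $1$. Each piece has the form
\[
\chi\Delta=(\chi W)u-\chi\tilde v ,
\]
and the learner knows both $u$ and $\tilde v$. If $\chi$ occupies one frequency band and cancels the poles of $W$ in that band, then $\chi$ and $\chi W$ are both close to a low-dimensional space that depends on the band and not on the poles. If in addition $\sum|\chi|^2$ is small on the unit circle, the negative term in (\ref{Offset}) pays for the energy of all the pieces. The filters $\chi$ depend on $W$, but they appear only in the analysis.

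\section{A Predictor for Recursive Filters}
Let $M=TRB$, $J=\lceil\log_2T\rceil$ and $L=\lceil C\ln M\rceil$, where $C$ is a sufficiently large absolute constant. A {\it band} is a pair $(S,b)$ with $S\in\{1,2,4,\dots,2^J\}$ and $b\in\{0,\dots,S-1\}$. Its center is $\omega=2\pi b/S$. There are at most $4T$ bands.

For $m\ge1$, let $\V(S,b,m)$ be the space of real sequences of the form
\[
c_j=\mathrm{Re}\big(p(j)\ee^{-\ii\omega j}\big)\quad(0\le j\le mS),\qquad c_j=0\quad(j>mS),
\]
where $p$ is a complex polynomial of degree less than $52m$. This space has dimension at most $104m$, and we give it the $\ell_2$ norm. Set $\V(S,b,0)=\{0\}$.

A {\it test} $\tau=(r,S,b,m)$ consists of a starting round $r\in[T]$, a band, and a power of two $m\le\bar m$, where $\bar m$ is a parameter. For $\cc=(c,c',c'')\in\V(S,b,m)^3$, $x\in\mathbb{R}$ and $t\ge r$, define
\begin{equation}\label{Test}
g_{\tau,t}(\cc,x)=\sum_{j=0}^{t-r}c_ju_{t-j}+c'_{t-r}-\sum_{j=1}^{t-r}c''_j\tilde v_{t-j}-\mathbf{1}_{\{S=1\}}\,x .
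\end{equation}
For $t<r$ set $g_{\tau,t}=0$. The function $g_{\tau,t}$ is known before $\hat v_t$ is chosen. The algorithm keeps one unnormalized measure per test.

\begin{algorithm}
\caption{BandPredictor}
\label{Predictor}
\begin{algorithmic}[1]
\STATE Input: $T,R,B,\bar m$. Set $\eta=1/(120(J+1))$.
\STATE For each test $\tau$, let $\mu_{\tau,1}$ be the centered Gaussian law on $\V(S,b,m)^3$ with variance $4^L$ in every direction.
\FOR{$t=1,\dots,T$}
\STATE Observe $u_t$. Let $\Psi_t(x)=\sum_\tau\int\clip_{1/2}\big(\eta g_{\tau,t}(\cc,x)\big)\,\mu_{\tau,t}(d\cc)$.
\STATE If $\Psi_t(B)\ge0$, predict $\hat v_t=B$. Otherwise, if $\Psi_t(-B)\le0$, predict $\hat v_t=-B$. Otherwise predict a point $\hat v_t\in[-B,B]$ within $1/T$ of a zero of $\Psi_t$, found by bisection.
\STATE Observe $v_t$ and compute $e_t,\tilde v_t$ by (\ref{Resid}).
\STATE For each $\tau$, with $g=g_{\tau,t}(\cc,\tilde v_t)$, set
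$\mu_{\tau,t+1}(d\cc)=\exp(\eta e_tg-\eta^2g^2)\,\mu_{\tau,t}(d\cc)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{PredThm}
Let $22(k^2L+d)\le\bar m\le44T^2L$. For all inputs and labels bounded by $B$, all intervals $I\subseteq[T]$ and all $W\in\F(k,d,R)$, Algorithm \ref{Predictor} satisfies
\[
\sum_{t\in I}\min\{1,(v_t-\hat v_t)^2\}-\sum_{t\in I}\big(v_t-(Wu)_t\big)^2\le O\big((k^2L+d)\,L\log^2T\big).
\]
After polynomial-time preprocessing it uses $O(T^2\bar m^2)$ operations per round.
\end{theorem}

The choice $\bar m=44T^2L$ covers all $k\le d\le T$ at once. For the ordinary square loss we get the following.

\begin{corr}\label{LDSCor}
There is a deterministic polynomial-time predictor with the following guarantee. For all $u_t,v_t\in[-1,1]$, all $k\le T$, all systems (\ref{LDS}) with $k$ states and impulse response bounded by $R$, and all intervals $I$,
\[
\sum_{t\in I}(v_t-\hat v_t)^2-\sum_{t\in I}(v_t-f_t)^2\le O\big(k^2\log^4(TR)\big).
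\]
\end{corr}

The theorem rests on the next lemma, which provides the splitting described in Section 2.3. None of its bounds depends on the distances between the poles or on their distance from the unit circle.

\begin{lemma}\label{KeyLemma}
Let $Q(z)=\prod_l(1-\lambda_lz)$ be a real polynomial of degree at most $k$, with $0<|\lambda_l|<1$. For each band there are a real polynomial $\chi_{S,b}$ and an integer $m_{S,b}\le22(k^2L+d)$, either zero or a power of two, such that:
\begin{enumerate}
\item[(i)] $\sum_{S,b}\chi_{S,b}\equiv1\pmod{z^T}$ and $\chi_{S,b}(0)=\mathbf{1}_{\{S=1\}}$.
\item[(ii)] $\sum_{S,b}\|\chi_{S,b}\Delta\|_2^2\le30(J+1)\|\Delta\|_2^2$ for every real sequence $\Delta\in\ell_2$.
\item[(iii)] $m_{1,0}>0$, and $\sum_bm_{S,b}=O(k^2L+d)$ for each $S$.
\item[(iv)] Let $H=P/Q$ with $P$ real, $\deg P\le d$ and $|H|\le G$ on the unit circle. Then some element of $\V(S,b,m_{S,b})$ differs from the coefficient sequence of $\chi_{S,b}H$ by at most $\epsilon G$ in every entry, where $\epsilon=O((k+L)4^{-L})$.
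\end{enumerate}
\end{lemma}

\begin{proof}
Distances between angles are taken modulo $2\pi$.

{\it Step 1: frequency windows.} Define the Laurent polynomial $K_S$ by
\[
K_S(\ee^{\ii\theta})=\left(\frac{\sin(S\theta/2)}{S\sin(\theta/2)}\right)^{2L}.
\]
It is a power of the normalized Fej\'er kernel. Its coefficients are nonnegative and symmetric, they sum to $1$, and its exponents have absolute value less than $LS$. On the circle $0\le K_S\le1$, and $K_S\le4^{-L}$ when $|\theta|\ge2\pi/S$. Since $K_S\ge0$ on the circle, its constant coefficient is its largest, and so is at least $1/(2LS)$. Put
\[
\rho_{S,b}(\ee^{\ii\theta})=\frac{\int_{|\phi-\omega|\le\pi/S}K_S(\ee^{\ii(\theta-\phi)})\,d\phi}{\int_{-\pi}^{\pi}K_S(\ee^{\ii\phi})\,d\phi},
\qquad
\Omega_{S,b}=\{\theta:|\theta-\omega|\le3\pi/S\}.
\]
The $\rho_{S,b}$ are Laurent polynomials with exponents in $(-LS,LS)$. They are nonnegative on the circle, and $\sum_b\rho_{S,b}=1$. Outside $\Omega_{S,b}$ we have $\rho_{S,b}\le2L4^{-L}$.

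{\it Step 2: cancelling the poles.} Write $1/\lambda_l=\varrho_l\ee^{\ii\theta_l}$ with $\varrho_l>1$. The symmetry of the coefficients gives $K_S(\varrho_l)\ge1$. Define
\[
K_{S,l}(z)=\frac{K_S(z\ee^{-\ii\theta_l})}{K_S(\varrho_l)},\qquad
D_{S,l}(z)=(\lambda_lz)^{3LS}K_{S,l}(z).
\]
Both equal $1$ at $z=1/\lambda_l$. On the circle $|D_{S,l}|\le K_{S,l}\le1$, and $K_{S,l}\le4^{-L}$ when $|\theta-\theta_l|\ge2\pi/S$. The exponents of $D_{S,l}$ lie in $(2LS,4LS)$.

The product $\prod_l(1-D_{S,l})$ is divisible by $Q$, but it may be exponentially large in $k$. We use in its place a polynomial $h$ of degree less than $2k$ such that
\begin{equation}\label{Hal}
h(0)=1,\qquad h(1)=0,\qquad |h(x)|\le\ee^{1/k}\ \text{ for }|x|\le1 .
\end{equation}
Such a polynomial exists by \cite{Halasz,LSV}, and Claim \ref{HalClaim} in the appendix constructs it. The Schwarz lemma gives $|h(x)-1|\le4|x|$ for $|x|\le1$. Set
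\[
A_S=\prod_lh(D_{S,l}),\qquad A_{1/2}=0,\qquad X_{S,b}=\rho_{S,b}\,(A_S-A_{S/2}).
\]
Let $\chi_{S,b}$ be obtained from $X_{S,b}$ by taking the real part of each coefficient.

For $S\ge1$, all exponents of $A_S-1$ exceed $2LS$. Hence for $S\ge2$ all exponents of $A_S-A_{S/2}$ exceed $LS$, and $X_{S,b}$ is a polynomial with no constant term. Also $X_{1,0}=A_1$ has constant term $1$. The sum of all the $X_{S,b}$ is $A_{2^J}\equiv1\pmod{z^T}$. This proves (i).

On the circle $|A_S|\le\ee$, so $\sum_b|X_{S,b}|^2\le4\ee^2\sum_b\rho_{S,b}^2\le30$. For real $\Delta$ we have $\chi_{S,b}\Delta=\mathrm{Re}(X_{S,b}\Delta)$, so Parseval's identity gives (ii).

{\it Step 3: each piece is short.} Fix a band and drop its subscripts from $X,\rho,\Omega,m$. Call $l$ {\it near} if $|\theta_l-\omega|\le7\pi/S$, and {\it far} otherwise. Let $\nu$ be the number of near indices. When $S=1$ no index is far. If $l$ is far and $S'\in\{S,S/2\}$, then on $\Omega$
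\begin{equation}\label{Far}
0\le K_{S',l}\le4^{-L},\qquad |h(D_{S',l})-1|\le4\cdot4^{-L}.
\end{equation}

Suppose that $S\ge2$ and $\nu=0$. Using (\ref{Far}) on $\Omega$ and the bound on $\rho$ outside $\Omega$, we get $|X|=O((k+L)4^{-L})$ on the whole circle. Since $XH$ is analytic on the closed disc, its power series coefficients are its Fourier coefficients. So (iv) holds with $m=0$.

In all other cases, let $m$ be the least power of two with
\[
m\ge10k\nu L+L+d/S .
\]
Then $m\le22(k^2L+d)$. For fixed $S$, each index is near at most $8$ of the $S$ bands. Thus $\sum_bm_{S,b}\le2(80k^2L+8kL+d)$, which is (iii).

Form $\tilde X$ from $X$ by replacing every factor $h(D_{S',l})$ with $l$ far by $1-K_{S',l}$. The modified products are still bounded by $\ee$ on the circle. By (\ref{Far}) on $\Omega$ and the bound on $\rho$ outside it,
\[
|X-\tilde X|=O\big((k+L)4^{-L}\big)\quad\text{on the circle}.
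\]
The $l$th factor of each modified product vanishes at $1/\lambda_l$. So $Q$ divides the Laurent polynomial $\tilde X$, with multiplicities. If $\nu\ge1$, the largest exponent of $\tilde X$ is at most
\[
LS+\nu\cdot2k\cdot4LS+kLS\le10k\nu LS .
\]
If $\nu=0$, then $S=1$ and $\tilde X=1$. In both cases $\tilde XH=(\tilde X/Q)P$ is a Laurent polynomial with no exponent above $10k\nu LS+d\le mS$. Therefore every coefficient of $XH$ with index $j>mS$ is $O((k+L)4^{-L}G)$.

{\it Step 4: each piece has low dimension.} For $0\le j\le mS$, the $j$th coefficient of $XH$ equals
\[
\frac{\ee^{-\ii\omega j}}{2\pi}\int_{\Omega}(XH)(\ee^{\ii\theta})\,\ee^{-\ii j(\theta-\omega)}\,d\theta+O(L4^{-L}G),
\]
where we take $\theta-\omega\in[-\pi,\pi]$. On $\Omega$ we have $|j(\theta-\omega)|\le3\pi m$. Replace $\ee^{-\ii j(\theta-\omega)}$ by the first $52m$ terms of its Taylor series. The remainder is at most $(3\pi\ee/52)^{52m}\le2^{-52m}\le4^{-L}$, and the integral becomes a polynomial in $j$ of degree less than $52m$. Since $H$ is real, taking real parts proves (iv).
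\end{proof}

The appendix derives Theorem \ref{PredThm} and Corollary \ref{LDSCor} from the lemma.

\section{An Adaptive Filter}
We now return to filtering, where no labels are available. A linear filter estimates the noise $n_t$ by $y_t-(Wy)_t$, which is $(1-w_0)y_t$ minus a linear function of the past. For each candidate value $a$ of $1-w_0$, we run Algorithm \ref{Predictor} to predict $ay_t$ from the past, and use its error as an estimate of $n_t$. We then average these estimates with exponential weights.

\begin{algorithm}
\caption{RecursiveFilter}
\label{Filter}
\begin{algorithmic}[1]
\STATE Input: $T,R,B_X,B_N,\sigma,\bar m$. Rescale so that $B_N=1/7$. Set $B=1+B_X$ and $\alpha=1/20$.
\STATE For each $a\in\{0,\frac1T,\dots,1\}$, start a copy of Algorithm \ref{Predictor} and set $p_1(a)=\frac1{T+1}$.
\FOR{$t=1,\dots,T$}
\STATE Give each copy the input $y_{t-1}$ and receive its prediction $\hat v_t(a)$.
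\STATE Observe $y_t$. Give copy $a$ the label $ay_t$, and let $e_t(a)=\clip_1(ay_t-\hat v_t(a))$.
\STATE Output $\hat x_t=y_t-\clip_{B_N}\big(\sum_ap_t(a)e_t(a)\big)$.
\STATE Let $\ell_t(a)=e_t(a)^2-2\sigma^2a$ and $\Lambda_t=-\alpha^{-1}\ln\sum_ap_t(a)\ee^{-\alpha\ell_t(a)}$.
\STATE Set $p_{t+1}(a)=(1-\frac1T)\,p_t(a)\,\ee^{\alpha(\Lambda_t-\ell_t(a))}+\frac1{T(T+1)}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

In the original units, $L=\Theta\big(\log(TR(1+B_X/B_N))\big)$.

\begin{theorem}\label{FilterThm}
Let $22(k^2L+d)\le\bar m\le44T^2L$. For every signal and noise as in Section 2.2, every interval $I\subseteq[T]$ and every $W\in\F(k,d,R)$, Algorithm \ref{Filter} satisfies
\[
\mathrm{Reg}_I(W)\le O\big(B_N^2\,(k^2L+d)\,L\log^2T\big).
\]
After polynomial-time preprocessing it uses $O(T^3\bar m^2)$ operations per round.
\end{theorem}

\begin{corr}\label{KalmanCor}
Run Algorithm \ref{Filter} with $R=1$ and $\bar m=44T^2L$. For every $k\le T$, every filter $W$ with $k$ states and $\sum_jw_j^2\le1$, and every interval $I$,
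\[
\mathrm{Reg}_I(W)\le O\Big(B_N^2\,k^2\log^4\big(T(1+B_X/B_N)\big)\Big).
\]
\end{corr}

The corollary is the case $d=k$, $R=1$ of the theorem. It covers every steady-state Kalman filter designed to recover a signal with $k$ states from independent white noise, whether or not the actual signal follows that model. Indeed, under its own model such a filter has error at least $\sum_jw_j^2$ times the noise variance, and it is no worse than the identity filter, so $\sum_jw_j^2\le1$. Summing over intervals extends the guarantee to a benchmark that switches $N$ times among such filters, at $N+1$ times the regret.

The difficulty in Theorem \ref{FilterThm} is that clipping makes $e_t(a)$ nonlinear in $y_t$. When only the variance of the noise is known, $\ell_t(a)$ is then a biased estimate of the loss. However, a copy that can be clipped has a large output. So either the copies disagree and averaging gains, or their average is large and the final projection gains. Claim \ref{MixClaim} in the appendix shows that these gains cover the bias.

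Some dependence on $k$ is necessary. Let $k<T$, let the noise be uniform on $\pm\sigma$, let $x_1=4k\sigma$, and let $x_2,\dots,x_{k+1}$ be independent and uniform on $\pm\sigma$. On $I=[2,k+1]$ every estimator has expected loss at least $\sigma^2/2$ per round. The filter with $w_j=x_{j+1}/x_1$ for $1\le j\le k$, and all other coefficients zero, has $k$ states and errs by at most $\sigma/2$ on each round of $I$. So for some signal the regret is at least $k\sigma^2/4$.

We do not know whether regret nearly linear in $k$ can be attained in polynomial time. Our running time is also far above the $O(d)$ per round that \cite{GH} achieve against a fixed finite filter.

\begin{thebibliography}{99}

\bibitem{MW}
T.~Moon and T.~Weissman.
\newblock Universal FIR MMSE filtering.
\newblock {\em IEEE Trans. Signal Processing}, 57(3):1068--1083, 2009.

\bibitem{GH}
D.~Garber and E.~Hazan.
\newblock Universal MMSE filtering with logarithmic adaptive regret.
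\newblock arXiv:1111.1136, 2011.

\bibitem{Wiener}
N.~Wiener.
\newblock {\em Extrapolation, Interpolation, and Smoothing of Stationary Time Series}.
\newblock Wiley, 1949.

\bibitem{Kalman}
R.~E. Kalman.
\newblock A new approach to linear filtering and prediction problems.
\newblock {\em J. Basic Engineering}, 82(1), 1960.

\bibitem{WOWSM}
T.~Weissman, E.~Ordentlich, M.~J. Weinberger, A.~Somekh-Baruch, and N.~Merhav.
\newblock Universal filtering via prediction.
\newblock {\em IEEE Trans. Information Theory}, 53(4), 2007.

\bibitem{AHMS}
O.~Anava, E.~Hazan, S.~Mannor, and O.~Shamir.
\newblock Online learning for time series prediction.
\newblock In {\em COLT}, 2013.

\bibitem{Ghai}
U.~Ghai, H.~Lee, K.~Singh, C.~Zhang, and Y.~Zhang.
\newblock No-regret prediction in marginally stable systems.
\newblock In {\em COLT}, 2020.

\bibitem{TP}
A.~Tsiamis and G.~J. Pappas.
\newblock Online learning of the Kalman filter with logarithmic regret.
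\newblock {\em IEEE Trans. Automatic Control}, 68(5), 2023.

\bibitem{HSZ}
E.~Hazan, K.~Singh, and C.~Zhang.
\newblock Learning linear dynamical systems via spectral filtering.
\newblock In {\em NeurIPS}, 2017.

\bibitem{RJR}
P.~Rashidinejad, J.~Jiao, and S.~Russell.
\newblock SLIP: Learning to predict in unknown dynamical systems with long-term memory.
\newblock In {\em NeurIPS}, 2020.

\bibitem{HLSZZ}
E.~Hazan, H.~Lee, K.~Singh, C.~Zhang, and Y.~Zhang.
\newblock Spectral filtering for general linear dynamical systems.
\newblock In {\em NeurIPS}, 2018.

\bibitem{MH}
A.~Marsden and E.~Hazan.
\newblock The power of second order methods for sequence preconditioning.
\newblock arXiv:2605.08390, 2026.

\bibitem{RAH}
Y.~Ran-Milo, A.~Assos, and E.~Hazan.
\newblock A memory efficient unified algorithm for online learning of linear dynamical systems.
\newblock arXiv:2607.02050, 2026.

\bibitem{PZ}
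C.-F. Pai and Y.~Zheng.
\newblock Online nonstochastic prediction: Logarithmic regret via predictive online least squares.
\newblock arXiv:2605.04364, 2026.

\bibitem{VTS}
V.~Vovk, A.~Takemura, and G.~Shafer.
\newblock Defensive forecasting.
\newblock In {\em AISTATS}, 2005.

\bibitem{Landau}
I.~D. Landau.
\newblock Unbiased recursive identification using model reference adaptive techniques.
\newblock {\em IEEE Trans. Automatic Control}, 21(2), 1976.

\bibitem{JN}
A.~Juditsky and A.~Nemirovski.
\newblock Nonparametric denoising of signals with unknown local structure, I: Oracle inequalities.
\newblock {\em Applied and Computational Harmonic Analysis}, 27(2), 2009.

\bibitem{Halasz}
G.~Hal\'asz.
\newblock On the first and second main theorem in Tur\'an's theory of power sums.
\newblock In {\em Studies in Pure Mathematics}. Birkh\"auser, 1983.

\bibitem{LSV}
M.~Lachance, E.~B. Saff, and R.~S. Varga.
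\newblock Inequalities for polynomials with a prescribed zero.
\newblock {\em Mathematische Zeitschrift}, 168, 1979.

\bibitem{LP}
H.~J. Landau and H.~O. Pollak.
\newblock Prolate spheroidal wave functions, Fourier analysis and uncertainty, III.
\newblock {\em Bell System Technical Journal}, 41, 1962.

\bibitem{HW}
M.~Herbster and M.~K. Warmuth.
\newblock Tracking the best expert.
\newblock {\em Machine Learning}, 32(2), 1998.

\end{thebibliography}

\appendix

\section{Proofs of Theorems \ref{PredThm} and \ref{FilterThm}}
We begin with two claims. The first is known \cite{Halasz,LSV}.

\begin{claim}\label{HalClaim}
There is a polynomial $h$ of degree less than $2k$ that satisfies (\ref{Hal}).
\end{claim}

\begin{proof}
Let $\zeta=\cos(\pi/(4k))$ and $f(\theta)=\mathrm{T}_{2k}(\zeta\cos(\theta/2))$, where $\mathrm{T}_{2k}$ is the Chebyshev polynomial. Then $f$ is a trigonometric polynomial of degree $k$ whose two extreme coefficients equal $\zeta^{2k}/2$. Define
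\[
h(\ee^{\ii\theta})=\zeta^{-2k}\,\ee^{\ii k\theta}\big(f(\theta)+\ii f'(\theta)/k\big).
\]
Passing from $f$ to $f+\ii f'/k$ multiplies the coefficient of $\ee^{\ii j\theta}$ by $1-j/k$. So $h$ is a polynomial of degree less than $2k$ with $h(0)=1$. Since $f(0)=f'(0)=0$, we have $h(1)=0$.

Write $\cos\phi=\zeta\cos(\theta/2)$, so that $f=\cos(2k\phi)$. From $\sin^2\phi\ge\zeta^2\sin^2(\theta/2)$ we get $|\phi'|\le1/2$, and hence $f^2+(f'/k)^2\le1$. Thus $|h|\le\zeta^{-2k}$ on the circle, and so on the disc. Finally, $-\ln\cos x\le0.6x^2$ on $[0,\pi/4]$, which gives $\zeta^{-2k}\le\ee^{1/k}$.
\end{proof}

\begin{claim}\label{TestClaim}
Let $\tau=(r,S,b,m)$ be a test, let $r\le s\le T$ and let $\|\cc\|^2\le4^L$. Then $g_t=g_{\tau,t}(\cc,\tilde v_t)$ satisfies
\[
\sum_{t=r}^se_tg_t\le\eta\sum_{t=r}^sg_t^2+O(mL/\eta).
\]
\end{claim}

\begin{proof}
For every real $x$ we have $\exp(x-x^2)\le1+\clip_{1/2}(x)$. For $|x|\le1/2$ this is the inequality $\ln(1+x)\ge x-x^2$. For $x>1/2$ the left side is at most $\ee^{1/4}<3/2$, and for $x<-1/2$ it is at most $\ee^{-3/4}<1/2$. Applying this to $\pm x$ and using convexity in $q$ gives
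\[
\exp(qx-x^2)\le1+q\,\clip_{1/2}(x)\qquad\text{for }|q|\le1 .
\]
Let $Z_t$ be the total mass of all the measures $\mu_{\tau,t}$. It follows that $Z_{t+1}\le Z_t+e_t\Psi_t(\tilde v_t)$.

The function $\Psi_t$ is nonincreasing and $Z_t$-Lipschitz. The difference $\tilde v_t-\hat v_t$ is zero or has the sign of $e_t$, so $e_t\Psi_t(\tilde v_t)\le e_t\Psi_t(\hat v_t)$. In the first case of line 5, $e_t\le0\le\Psi_t(\hat v_t)$. In the second case both signs are reversed. In the third, $|\Psi_t(\hat v_t)|\le Z_t/T$. Hence $Z_{t+1}\le(1+1/T)Z_t$. As $Z_1$ is the number of tests, $\ln Z_{s+1}=O(L)$.

Let $\varphi_t$ be the gradient of $g_{\tau,t}$ in $\cc$. By (\ref{Test}) and $|\tilde v_t|\le B$, we have $\|\varphi_t\|^2\le3TB^2$. Completing the square in the Gaussian integral shows that the logarithm of the mass of $\mu_{\tau,s+1}$ equals
\[
\max_{\cc}\left\{\sum_{t=r}^s(\eta e_tg_t-\eta^2g_t^2)-\frac{\|\cc\|^2}{2\cdot4^L}\right\}
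-\frac12\ln\det\Big(\mathbf{I}+2\cdot4^L\eta^2\sum_{t=r}^s\varphi_t\varphi_t^{\top}\Big).
\]
The dimension is at most $312m$, so the log-determinant is $O(mL)$. The whole expression is at most $\ln Z_{s+1}$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{PredThm}]
Fix $I=[r,s]$ and $W\in\F(k,d,R)$.

{\it Damping.} Replace $W(z)$ by $W((1-M^{-4})z)$. Both filters have outputs bounded by $M$, and the outputs differ by at most $T^2RBM^{-4}$. So the total loss changes by at most $4$. We may therefore assume $\sum_j|w_j|\le RM^4$. After cancelling common factors, the denominator $Q$ is as in Lemma \ref{KeyLemma}.

{\it The state at time $r$.} For $t\ge r$,
\[
(Wu)_t=\sum_{j=0}^{t-r}w_ju_{t-j}+F_{t-r},\qquad
F(z)=\sum_{j\ge0}F_jz^j=\sum_{i=1}^{r-1}u_{r-i}\,z^{-i}\Big(W(z)-\sum_{j<i}w_jz^j\Big).
\]
Since $k\le d$, the product $QF$ is a polynomial of degree at most $d$. Also $\sum_j|F_j|\le M^5$. Thus part (iv) of Lemma \ref{KeyLemma} applies, with $G=M^5$, to each of $H=W$, $H=F$ and $H=1$.

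{\it Each piece is close to a test.} Let $\Delta_t=(Wu)_t-\tilde v_t$ for $t\in I$, and $\Delta_t=0$ otherwise. Fix a band and write $\chi=\chi_{S,b}$ and $m=m_{S,b}$. With $[H]_j$ denoting the $j$th coefficient of $H$, part (i) gives, for $t\in I$,
\[
(\chi\Delta)_t=\sum_{j=0}^{t-r}[\chi W]_j\,u_{t-j}+[\chi F]_{t-r}-\sum_{j=1}^{t-r}[\chi]_j\,\tilde v_{t-j}-\mathbf{1}_{\{S=1\}}\tilde v_t .
\]
Let $\cc=(c,c',c'')$ consist of the approximations to $\chi W$, $\chi F$ and $\chi$ from part (iv). If $m>0$, let $g^{S,b}_t=g_{\tau,t}(\cc,\tilde v_t)$ with $\tau=(r,S,b,m)$. If $m=0$, then $S\ge2$ and we let $g^{S,b}_t=0$. In both cases, for $C$ large enough,
\begin{equation}\label{Approx}
|g^{S,b}_t-(\chi\Delta)_t|\le3TBM^5\epsilon\le\frac1{4T^2}\qquad(t\in I).
\end{equation}
We have $|\chi|\le2\ee$ on the circle, so every entry of $c,c',c''$ is at most $7M^5$ in absolute value. Each of these sequences has at most $mS+1$ nonzero entries. Hence $\|\cc\|^2\le4^L$ for $C$ large enough, and Claim \ref{TestClaim} applies.

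{\it Summing the pieces.} There are at most $4T$ bands. By (i), (\ref{Approx}) and Claim \ref{TestClaim},
\[
\sum_{t\in I}e_t\Delta_t\le1+\sum_{S,b}\sum_{t\in I}e_tg^{S,b}_t
\le1+\eta\sum_{S,b}\sum_{t\in I}(g^{S,b}_t)^2+O\Big(\frac L\eta\sum_{S,b}m_{S,b}\Big).
\]
By (ii) and (\ref{Approx}), the sum of squares is at most $60(J+1)\|\Delta\|_2^2+1$. Using (iii) and $\eta=1/(120(J+1))$,
\[
\sum_{t\in I}e_t\Delta_t\le\frac12\|\Delta\|_2^2+O\big((J+1)^2L(k^2L+d)\big).
\]
Substituting in (\ref{Offset}) proves the regret bound.

{\it Running time.} Orthonormal bases of the spaces $\V(S,b,m)$ are computed in advance. In these bases, $\varphi_t$ is obtained by fixed linear maps from $O(m)$ sliding moments such as $\sum_{j\le mS}j^i\ee^{-\ii\omega j}u_{t-j}$, where $i<52m$ and samples before round $r$ are set to zero. By the binomial theorem the moments can be updated in $O(m^2)$ operations. Each $\mu_{\tau,t}$ is a multiple of a Gaussian law and receives a rank-one update, which also costs $O(m^2)$.

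Under the normalized measure, $g_{\tau,t}(\cc,x)$ is a scalar Gaussian. Once its mean and variance are known, its contribution to $\Psi_t(x)$ costs $O(1)$ for each $x$. Bisection uses $O(L)$ values of $x$. Summing over $O(T^2)$ choices of $(r,S,b)$ and over the powers of two $m\le\bar m$ gives $O(T^2\bar m^2)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{LDSCor}]
Run Algorithm \ref{Predictor} on $u_t/2$ and $v_t/2$, with $B=1$ and $\bar m=44T^2L$, and output $\clip_1(2\hat v_t)$. The square loss of this output is at most $4\min\{1,(v_t/2-\hat v_t)^2\}$. Now apply Theorem \ref{PredThm} with $d=k$.
\end{proof}

Theorem \ref{FilterThm} needs one more claim. We work in the units of Algorithm \ref{Filter}, so $\sigma\le B_N=1/7$.

\begin{claim}\label{MixClaim}
On every round, $\E_t(x_t-\hat x_t)^2\le\sigma^2+\E_t\Lambda_t$.
\end{claim}

\begin{proof}
Drop the index $t$. The weights $p(a)$ and the numbers $c_a=ax-\hat v(a)$ are fixed by the conditioning, and $e(a)=\clip_1(c_a+an)$. A bar denotes an average under $p$. Put
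\[
V=\Var_p(e),\qquad U=\max\{0,|\bar e|-1/7\}^2 .
\]
Call $a$ {\it large} if $|c_a|>6/7$, and let $\kappa$ be the total weight of the large values. Note that $\kappa$ does not depend on $n$.

If $a$ is not large, then $e(a)=c_a+an$ and $\E[n\,e(a)]=a\sigma^2$. If $a$ is large, then $\E[n\,e(a)]\ge0$, because $e(a)$ is nondecreasing in $n$. So $\E[n\bar e]\ge\sigma^2(\bar a-\kappa)$. Since $|n|\le1/7$, the final projection gives $(x-\hat x)^2\le(n-\bar e)^2-U$. Therefore
\begin{equation}\label{M1}
\E(x-\hat x)^2\le\sigma^2+\E\bar\ell-\E(V+U)+2\sigma^2\kappa .
\end{equation}

For large $a$ we always have $|e(a)|\ge5/7$. Then $|e(a)-\bar e|+\sqrt U\ge4/7$, and so $(e(a)-\bar e)^2+U\ge8/49$. Summing over the large values with weights $p(a)$ gives
\begin{equation}\label{M2}
V+U\ge8\sigma^2\kappa .
\end{equation}

It remains to compare $\bar\ell$ with $\Lambda$. We have $\alpha|\ell(a)-\bar\ell|\le1$, and $\ee^q\le1+q+q^2$ for $|q|\le1$. Hence
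\[
\bar\ell-\Lambda\le\alpha\Var_p(\ell)\le\alpha\big(8V+8\sigma^4\Var_p(a)\big).
\]
If neither $a$ nor $a'$ is large, then $\E(e(a)-e(a'))^2\ge\sigma^2(a-a')^2$. The remaining pairs $(a,a')$ have total weight at most $2\kappa$. Writing a variance as half the mean squared difference of a pair, we get $\sigma^2\Var_p(a)\le\E V+\sigma^2\kappa$. With $\alpha=1/20$ and $\sigma^2\le1/49$ this yields
\begin{equation}\label{M3}
\E\bar\ell\le\E\Lambda+\tfrac12\E V+\sigma^2\kappa .
\end{equation}
By (\ref{M1}) and (\ref{M3}),
\[
\E(x-\hat x)^2\le\sigma^2+\E\Lambda-\tfrac12\E(V+U)+3\sigma^2\kappa ,
\]
and (\ref{M2}) finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{FilterThm}]
Fix $I=[r,s]$ and $W\in\F(k,d,R)$. Let $a^*=1-w_0$ and $\psi_t=y_t-(Wy)_t$. Then $\psi_t-a^*n_t$ is determined by $x_t$ and the past. Hence
\begin{equation}\label{Unbiased}
\E\big(x_t-(Wy)_t\big)^2=\E(n_t-\psi_t)^2=\sigma^2-2\sigma^2a^*+\E\psi_t^2,
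\qquad \E\psi_t^2\ge(a^*)^2\sigma^2 .
\end{equation}

If $a^*\le0$, let $a=c=0$. Otherwise let $a$ be the largest grid point not exceeding $a^*$, and let $c=a/a^*$. In both cases $c\in[0,1]$, $a=ca^*$, and
\begin{equation}\label{Grid}
c^2\,\E\psi_t^2-2\sigma^2a\le\E\psi_t^2-2\sigma^2a^*+2\sigma^2/T .
\end{equation}
For $a^*\le1$ this holds because $a\ge a^*-1/T$. For $a^*>1$ we have $a=1$, and (\ref{Unbiased}) gives $(1-c^2)\E\psi_t^2\ge((a^*)^2-1)\sigma^2\ge2\sigma^2(a^*-1)$.

Let $u_t=y_{t-1}$ and $W'=c\,(W-w_0)/z$. Then $W'\in\F(k,d,R)$ and $ay_t-(W'u)_t=c\psi_t$. Theorem \ref{PredThm}, applied to copy $a$, gives for every realization of the noise
\[
\sum_{t\in I}\ell_t(a)\le\sum_{t\in I}\big(c^2\psi_t^2-2\sigma^2a\big)+O\big((k^2L+d)L\log^2T\big).
\]
The weights $p_t$ are probability vectors, and $p_r(a)\ge1/(T(T+1))$. Iterating their update and using $(1-1/T)^T\ge1/4$,
\[
1\ge p_{s+1}(a)\ge\frac1{4T(T+1)}\exp\Big(\alpha\sum_{t\in I}\big(\Lambda_t-\ell_t(a)\big)\Big).
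\]
So $\sum_{t\in I}\Lambda_t\le\sum_{t\in I}\ell_t(a)+O(\log T)$. Taking expectations and applying Claim \ref{MixClaim} and (\ref{Grid}),
\[
\E\sum_{t\in I}(x_t-\hat x_t)^2\le\sum_{t\in I}\big(\sigma^2-2\sigma^2a^*+\E\psi_t^2\big)+O\big((k^2L+d)L\log^2T\big).
\]
By (\ref{Unbiased}), the sum on the right is the expected loss of $W$ on $I$. Returning to the original units multiplies the regret by $49B_N^2$. The running time is that of $T+1$ copies of Algorithm \ref{Predictor}.
\end{proof}

\end{document}
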